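# A Two-Thirds Law for Multi-label Classification against Adversarial Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-label classifier can survive an attack in part, and the certified intersection size of MultiGuard measures that part. We ask how many ground truth labels an attacker can remove from *every* classifier. For Gaussian inputs carrying $d$ out of $c$ equally frequent labels, $k$ predicted labels, and $\ell_2$ budget $R$, we show that the answer is
$$\Theta\Big(\min\Big\{d,\ (dr)^{2/3},\ \frac{r^2}{\ln^2(k/d)}\Big\}\Big),\qquad r=R\sqrt{\ln(c/d)},$$
provided the last two terms exceed a polylogarithm of $d$. The lower bound holds for all measurable labelings and classifiers in all dimensions, and one explicit task attains it. For all $d\le k\le c/2$, we also find the order of the largest radius compatible with 90% recall. When $d=k=c/2$, this radius is $\Theta(\sqrt k)$. In contrast, the best radius that MultiGuard can certify with a base classifier predicting $k'\le k$ labels is $\Theta(\sqrt{\ln(2+k/k')})$. Finally, on arbitrary data, treating the labels jointly gains at most a factor $O(\sqrt k)$ in radius over the best label-wise certificate, up to a constant factor in the number of lost labels. This factor is optimal.

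## 1 Introduction

In multi-label classification, an input $x$ has a set $L(x)$ of ground truth labels, and a classifier $g$ returns $k$ labels. Jia, Qu and Gong [1] introduced MultiGuard, which uses randomized smoothing to certify a lower bound on
$$\min_{\|\delta\|_2\le R}|L(x)\cap g(x+\delta)|.$$
They attribute its advantage over earlier certificates [2, 3] to the fact that one perturbation has to defeat several labels at once.

However, the size of this advantage is not understood. For a single label, isoperimetry limits the robustness of every classifier on Gaussian data [4]. Applied to each label separately, that argument produces a different perturbation for each label. Applied to the label set as a single class, it shows only that some label changes. Neither version tells us how many labels one perturbation can remove. Nor can we simply add up the single-label perturbations, since for a nonlinear classifier they may undo one another.

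**Our work:** We determine the unavoidable number of lost labels up to universal constants. If $k=d$, it grows as the $2/3$ power of the budget. Predicting extra labels does not help until their number is comparable to this loss. Beyond that point, the loss is quadratic in the budget.

There are two challenges. The first is to attack many labels of a classifier that has no structure. We count labels inside a random subset, and show that if noise of standard deviation $\tau$ removes $j$ labels, then a perturbation of norm $O(\tau\sqrt j)$ typically does too (for $k=d$). The second is that the damage done by noise could be concentrated on rare inputs, where a fixed budget cannot reproduce it. We exclude this by following the damage through a sequence of noise levels.

Our contributions are as follows:

- We prove matching bounds on the best possible intersection size (Theorem 1).
- We determine how much of it MultiGuard can certify, as a function of $k'$ (Theorem 2).
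- We bound the advantage of joint over label-wise certification on arbitrary data (Theorem 3).

## 2 Background and Related Work

**Certified defenses:** Randomized smoothing certifies one label [2], one label among the top $k$ [3], or an intersection size [1]. Collective certificates [5] exploit the locality of a model to certify many outputs together. These works give guarantees for particular constructions. Our lower bounds apply to all of them.

**Limits on robustness:** Fawzi, Fawzi and Fawzi [4] bound the robustness of any multi-class classifier on smooth images of Gaussian data. Related bounds appear in [6, 7]. Ford et al. [8] convert errors under noise into adversarial examples for a single label, and our Lemma 1 extends that principle to many labels. We know of no earlier sharp bound on the number of labels lost by an arbitrary classifier.

**Models with many outputs:** Mao et al. [9] show that first-order vulnerability scales as $R/\sqrt M$ for $M$ tasks with independent gradients. Theorem 1 proves that the square-root scale of the radius is optimal, with no assumption on gradients. It also shows that the loss cannot be linear in $R/\sqrt d$ for discrete predictions with $k=d$. The exponent $2/3$ appears in the analysis of random hyperplane tessellations by Dirksen, Mendelson and Stollenwerk [10], the closest precedent we know. Their lower bound concerns the signs of a random affine map, whereas ours concerns arbitrary maps.

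**Borrowed techniques:** Our random subset is inspired by the set disjointness protocol of Håstad and Wigderson [11]. Comparing noise levels by subdividing a rotation follows Kindler and O'Donnell [12]. Yang et al. [13] show that separated single-label data admit Lipschitz scores. Theorem 3 is an analogue for partially correct label sets, proved with Kirszbraun's theorem [14].

## 3 Our Two-Thirds Law

### 3.1 Defining the Unavoidable Loss

**Tasks and classifiers:** Fix integers $1\le d\le k\le c/2$, and let $X\sim\mathcal N(0,I_n)$. A *task* is a Borel map $L$ from $\mathbb R^n$ to $d$-subsets of $\{1,\dots,c\}$ with $\Pr(i\in L(X))=d/c$ for every $i$. A *classifier* is a Borel map $g$ to $k$-subsets.

**Loss:** For $R>0$, the number of labels an attacker can remove at $x$ is
$$\ell(x)=\max_{\|\delta\|_2\le R}|L(x)\setminus g(x+\delta)|.$$
Every valid certified intersection size is at most $d-\ell(x)$. Hence the *robust recall* $1-\mathbb E\ell(X)/d$ bounds the certified top-$k$ recall@$R$ of [1]. The *unavoidable loss* is
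$$m^*=\inf_{n,L,g}\mathbb E\ell(X).$$

**Parameters:** We write
$$\Lambda=\ln\frac cd,\quad \kappa=\ln\frac kd,\quad \Delta=k-d,\quad r=R\sqrt\Lambda,\quad \mu=\min\Big\{(dr)^{2/3},\frac{r^2}{\kappa^2}\Big\},$$
where $r^2/0=\infty$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 3.2 Deriving the Unavoidable Loss

**Derivation sketch:** Fix a set $H$ of labels. An attack at $x$ cannot push the number of predicted labels in $H$ below $|L(x)\cap H|-\ell(x)$. By isoperimetry, noise of level $\tau$ does so with probability at most $\exp(-R^2/8\tau^2)$. On the other hand, when $k=d$ and noise removes $j$ labels, a random $H$ registers a drop of $j$ with probability $\exp(-O(j))$. Noise removes about $d\tau\sqrt\Lambda$ labels or more. Equating this with $R^2/\tau^2$ gives $(dr)^{2/3}$.

For the upper bound we use the *coordinate task*. Here $n=c$, and $L(x)$ and $g(x)$ index the $d$ and the $k$ largest coordinates of $x$.

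**Theorem 1 (Unavoidable Loss).** *There is a universal constant $C_0$ such that the following hold.*

*(a) If $\mu\ge C_0\ln^4(2d)$, then $m^*\asymp\min\{d,\mu\}$. The coordinate task attains the upper bound.*

*(b) Let $R_c=(1+\kappa)\sqrt{d/\Lambda}$. For every $R$, task and classifier, the robust recall is at most*
$$\frac kc+25\exp\Big(-\frac{R}{4R_c}\Big).$$
*On the coordinate task, it tends to 1 as $R/R_c\to0$, uniformly in $d,k,c$.*

*Proof.* See Appendix A. ∎

We make several remarks.

- A constant classifier has recall $k/c$. Thus, well beyond $R_c$, looking at the input is of almost no use.
- For $k=d$, in the range of (a), the lost fraction is $\asymp\min\{1,(R/R_c)^{2/3}\}$. The quadratic term takes over once $k-d$ exceeds a constant multiple of the number of lost labels.
- The lower bounds also hold for data $G(X)$ with $G$ a 1-Lipschitz generator. To see this, apply them to $L\circ G$ and $g\circ G$.
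- Part (a) needs some lower bound on $\mu$. For $k=d$, the coordinate task loses at most $6dr=6\mu^{3/2}$ labels on average, which is $o(\mu)$ as $\mu\to0$. We do not know whether a constant threshold suffices.

## 4 Evaluation of Certificates

We now compare existing certificates with these limits. The comparison is analytical.

### 4.1 Setup

Throughout this section $d=k$, so precision and recall coincide.

**MultiGuard:** Let $f$ be a base classifier that predicts $k'$ labels, and let $p_i(x)=\Pr(i\in f(x+\sigma\xi))$ for a standard Gaussian vector $\xi$. MultiGuard predicts the $k$ labels with the largest $p_i$. List the true labels as $a_1,a_2,\dots$ and the others as $b_1,b_2,\dots$, each in decreasing order of probability. For $1\le e\le k$, put
$$s=k-e+1,\quad p_{A_u}=\sum_{l=e}^{e+u-1}p_{a_l},\quad p_{B_v}=\sum_{l=s-v+1}^{s}p_{b_l},\quad T_\pm(p)=\Phi\Big(\Phi^{-1}(p)\pm\frac R\sigma\Big),$$
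where $\Phi$ is the standard normal distribution function. Theorem 1 of [1] certifies the largest $e$ such that
$$\max\Big\{T_-(p_{a_e}),\ \max_{u\le s}\frac{k'}uT_-\Big(\frac{p_{A_u}}{k'}\Big)\Big\}>\min\Big\{T_+(p_{b_s}),\ \min_{v\le s}\frac{k'}vT_+\Big(\frac{p_{B_v}}{k'}\Big)\Big\},\tag{1}$$
and certifies 0 if there is none. We grant MultiGuard the exact probabilities, since valid confidence bounds can only lower $e$.

**Label-wise certificates:** Given scores $\psi:\mathbb R^n\to\mathbb R^c$, take the infimum and supremum of each $\psi_i$ over the ball of radius $\rho$ around $x$. We say that $\psi$ *certifies $e$ label-wise* if the $e$th largest infimum among true labels exceeds the $(k-e+1)$th largest supremum among the other labels. The first terms of (1) give a certificate of this type.

### 4.2 Results

**Impact of $k'$:** Our next theorem optimizes MultiGuard over all base classifiers and noise levels.

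**Theorem 2 (Best Radius of MultiGuard).** *Let $K=\sqrt{\ln(2+k/k')}$. If (1) certifies an average intersection size of at least $0.9k$ for some task, $f$ and $\sigma$, then $R\lesssim K/\sqrt\Lambda$. If only the first terms of (1) are used, then $R\lesssim1/\sqrt\Lambda$. Conversely, if $c=2k$ and $k'\le k$, then some $f$ and $\sigma$ certify an average of at least $0.9k$ on the coordinate task at a radius $R\gtrsim K$.*

*Proof.* See Appendix B. ∎

For $c=2k$, the largest radius with 90% precision is therefore as follows.

| Guarantee | Largest radius |
|---|---|
| First terms of (1) | $O(1)$ |
| MultiGuard, $k'\le k$ | $\Theta(\sqrt{\ln(2+k/k')})$ |
| True robustness of the best classifier | $\Theta(\sqrt k)$ |

This agrees with two experimental findings of [1]: the second terms help, and smaller $k'$ is more robust. In our attaining example, the smoothed classifier is exactly the classifier of the coordinate task. The remaining gap is therefore due entirely to the certificate.

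**Arbitrary data:** The factor $\sqrt k$ is not special to Gaussian inputs.

**Theorem 3 (Joint versus Label-wise).** *Let $L$ assign $k$ labels to each point of an arbitrary set $\mathcal X\subseteq\mathbb R^n$. For every $g$ and $R$, there are Lipschitz scores that certify at least $k-9\ell(x)$ label-wise at every $x\in\mathcal X$, with radius $R/\sqrt{18k}$.*

*Conversely, for every $k$ and $\theta\in(0,1)$, there is a finite example with $\ell\le\theta k$ everywhere in which no scores certify more than $k/\sqrt2$ label-wise on average with radius $R/\sqrt{\theta k}$.*

*Proof.* See Appendix C. ∎

## 5 Conclusion

We determined the order of the number of labels that an $\ell_2$ attacker can remove from every multi-label classifier on Gaussian data. Having many labels can increase the robust radius polynomially, but MultiGuard certifies at most a logarithmic part of this gain.

Our attacks are existential and concern deterministic classifiers, such as the exact smoothed classifier. Our constants are not tuned for numerical use. Open problems include removing the factor $\ln^4(2d)$ from Theorem 1(a) and finding the leading constant in the two-thirds law.

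## A Proof of Theorem 1

Let $\gamma$ be the standard Gaussian measure and $\varphi=\Phi'$. Let $A^t=\{a+\delta:a\in A,\ \|\delta\|_2\le t\}$. The superlevel sets of $\ell$ are analytic, so $\ell$ is Lebesgue measurable. We use three standard facts.

**(G1)** Isoperimetry [15] states that $\gamma(A^t)\ge\Phi(\Phi^{-1}(\gamma(A))+t)$. Hence, if $B\cap A^t=\emptyset$, then
$$\min\{\gamma(A),\gamma(B)\}\le\Phi(-t/2)\le\tfrac12\exp(-t^2/8).$$
The isoperimetric lower bound is concave in $\gamma(A)$. So if $\gamma(A)\le\alpha$, then
$$\gamma(A^t)\ge\gamma(A)\,\Phi(\Phi^{-1}(\alpha)+t)/\alpha.\tag{2}$$

**(G2)** Hypercontractivity [16] states that standard Gaussian vectors with correlation $\rho\in[0,1]$ satisfy $\Pr(X\in A,X'\in B)\le(\gamma(A)\gamma(B))^{1/(1+\rho)}$.

**(G3)** We have $\varphi(b)/\Phi(-b)\le1+b_+$. The function $I=\varphi\circ\Phi^{-1}$ is concave and symmetric about $1/2$. It satisfies $(\Phi^{-1})'=1/I$, and $I(p)\asymp p\sqrt{\ln(1/p)}$ on $(0,1/2]$.

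Below, $\xi,\xi',\dots$ are independent standard Gaussian vectors. For $0<\tau\le1$, a *$\tau$-pair* is
$$X=Z+\tau\xi,\qquad X'=Z+\tau\xi',$$
with an independent $Z\sim\mathcal N(0,(1-\tau^2)I_n)$. We write $D_\tau=|L(X)\setminus g(X')|$ for the number of labels removed by noise.

**Lemma 1 (From noise to attacks).** *For integers $1\le j\le V$,*
$$\Pr(\ell(X)<j,\ D_\tau\ge V)\le2\,(8+4\Delta/V)^j\exp(-R^2/8\tau^2).$$

*Proof.* Fix a label set $H$. Put $A(x)=|L(x)\cap H|-\ell(x)$ and $B(x)=|g(x)\cap H|$. If $\|x-x'\|_2\le R$, then $A(x)\le B(x')$. So for every $t$, the set $\{B\le t\}$ is disjoint from $\{A>t\}^R$.

Condition on $Z$, and let $\eta=\frac12\exp(-R^2/8\tau^2)$. Let $t$ be the least integer with $\Pr(B(X')\le t)>\eta$. Then $\Pr(B(X')<t)\le\eta$, and (G1) gives $\Pr(A(X)>t)\le\eta$. If $A(X)>B(X')$, one of these last two events occurs. Averaging over $Z$ gives
$$\Pr(A(X)>B(X'))\le\exp(-R^2/8\tau^2).\tag{3}$$

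Now let $H$ contain each label independently with probability $q=j/(2V+\Delta)\le1/2$. Fix $X,X'$ with $\ell(X)<j$ and $D_\tau\ge V$. The disjoint sets $P=L(X)\setminus g(X')$ and $Q=g(X')\setminus L(X)$ have sizes $D_\tau$ and $D_\tau+\Delta$, and
$$A(X)-B(X')=|P\cap H|-|Q\cap H|-\ell(X).$$
Mark $V$ labels of $P$ and $V+\Delta$ labels of $Q$. The probability that $H$ contains exactly $j$ marked labels of $P$ and no marked label of $Q$ is at least
$$\binom Vjq^j(1-q)^{j/q}\ge(Vq/j)^j4^{-j}=(8+4\Delta/V)^{-j}.$$
The unmarked parts of $P$ and $Q$ have equal sizes. Their contribution is therefore symmetric, and it is nonnegative with probability at least $1/2$, independently of the marked labels. Thus $A(X)>B(X')$ with probability at least $\frac12(8+4\Delta/V)^{-j}$ over $H$. Averaging (3) over $H$ finishes the proof. ∎

**Lemma 2.** *A $\tau$-pair satisfies $\mathbb E|L(X)\cap g(X')|\le k\exp(-\Lambda\tau^2/2)$. For $\tau=1$, the expectation equals $dk/c$.*

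*Proof.* Let $\alpha=d/c$, $\alpha_i=\Pr(i\in g(X'))$ and $a=1/(2-\tau^2)$. By (G2) and Hölder's inequality, the expectation is at most
$$\alpha^{2a-1}\sum_i\alpha^{1-a}\alpha_i^a\le\alpha^{2a-1}d^{1-a}k^a\le k\alpha^{\tau^2/2}.$$
The second claim follows from independence. ∎

**Lemma 3.** *Let $F$ and $\omega\ge0$ be bounded measurable functions on a standard Gaussian space. Suppose that $|F(a)-F(b)|\le\omega(a)+\omega(b)$ whenever $\|a-b\|_2\le t$. Then $\mathbb E(\mathbb EF-F)_+\lesssim(1+1/t)\,\mathbb E\omega$.*

*Proof.* Let $M$ be a median of $F$. For $y\ge M$, the set $\{F-\omega>y\}$ has measure at most $1/2$, and its $t$-neighborhood lies in $\{F+\omega>y\}$. Apply (2) with $\alpha=1/2$ and integrate over $y\ge M$:
$$(2\Phi(t)-1)\,\mathbb E(F-\omega-M)_+\le\mathbb E(F+\omega-M)_+-\mathbb E(F-\omega-M)_+\le2\mathbb E\omega.$$
Hence $\mathbb E(F-M)_+\lesssim(1+1/t)\mathbb E\omega$. The same argument applies to $-F$. Finally, $\mathbb E(\mathbb EF-F)_+=\frac12\mathbb E|F-\mathbb EF|\le\mathbb E|F-M|$. ∎

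The next lemma shows that, for a robust classifier, weak noise removes many labels with constant probability.

**Lemma 4.** *There is a universal $C_1\ge1$ with the following property. For each integer $J\ge0$, there is a $\tau\le\min\{1,2^{1-J}/\sqrt\Lambda\}$ such that every $w\ge\mathbb E\ell(X)+\Delta$ satisfies*
$$\Pr(D_\tau\ge w)\ge\frac14-\frac{C_1w}{d}\Big(2^J+\frac{(J+1)^2}{r}\Big).$$

*Proof.* Let $h(x,y)=|L(x)\setminus L(y)|$, which is a pseudometric. Comparing both label sets with $g((x+y)/2)$ gives
$$h(x,y)\le\ell(x)+\ell(y)+\Delta\qquad\text{if }\|x-y\|_2\le2R.\tag{4}$$

**Local pairs:** For $0<\tau\le s$, define $\phi\in(0,\pi/2]$ by $\tau=\sqrt2\,s\sin(\phi/2)$. A *$(z,s,\tau)$-pair* is
$$Y=z+s\xi,\qquad Y'=z+s(\xi\cos\phi+\xi'\sin\phi).$$
In each coordinate, the variances are $s^2$ and the covariance is $s^2-\tau^2$. Thus, for $\tau\le s'\le s$, we may sample it as a $(z+\sqrt{s^2-s'^2}\,\xi'',s',\tau)$-pair. A $(0,1,\tau)$-pair has the law of a $\tau$-pair.

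Write $\bar h(z,s,\tau)=\mathbb Eh(Y,Y')$. Both $Y$ and $Y'$ are $s$-Lipschitz in $(\xi,\xi')$. By (4), Lemma 3 applies with $F=h(Y,Y')$, $\omega=\ell(Y)+\ell(Y')+\Delta$ and $t=2R/s$. It gives
$$\mathbb E\big(\bar h(z,s,\tau)-h(Y,Y')\big)_+\lesssim(1+s/R)\big(\mathbb E\ell(z+s\xi)+\Delta\big).\tag{5}$$

**Choosing the scales:** Put $\tau_0=\sqrt{(\ln2)/\Lambda}\le1$ and
$$\phi_j=\frac{\pi}{2j+2},\qquad s_j=\frac{\tau_j}{\sqrt2\sin(\phi_j/2)},\qquad\tau_{j+1}=\sqrt2\,s_j\sin\frac{\phi_j}4=\frac{\tau_j}{2\cos(\phi_j/4)}.$$
Then $s_0=\tau_0$. Since $\phi_j/2\le\phi_{j+1}\le\pi/2$, we have $\tau_{j+1}\le s_{j+1}\le s_j$. Also $\prod_j\cos(\phi_j/4)\ge1-\sum_j\phi_j^2/32>1/2$, so $\tau_j\le2^{1-j}\tau_0$. Concavity of the sine gives $s_j\le(j+1)\tau_j$. Therefore
$$2^js_j/R\le2(j+1)/r.\tag{6}$$

**Descending through the scales:** Let $Z_0\sim\mathcal N(0,(1-s_0^2)I_n)$, and define
$$Z_{j+1}=Z_j+\sqrt{s_j^2-s_{j+1}^2}\;\xi_j,\qquad U_j=2^j\,\bar h(Z_j,s_j,\tau_j).$$
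Insert the point at angle $\phi_j/2$ between the members of a $(Z_j,s_j,\tau_j)$-pair. The triangle inequality and rotation invariance give
$$U_j\le2^{j+1}\bar h(Z_j,s_j,\tau_{j+1}).$$
Sample a $(Z_j,s_j,\tau_{j+1})$-pair $(Y,Y')$ as a $(Z_{j+1},s_{j+1},\tau_{j+1})$-pair. Then $U_{j+1}=2^{j+1}\mathbb E[h(Y,Y')\mid Z_j,Z_{j+1}]$. Since $Z_j+s_j\xi$ is standard Gaussian, Jensen's inequality and (5) yield
$$\mathbb E(U_j-U_{j+1})_+\lesssim2^j(1+s_j/R)\,w.$$

Now take $\tau=\tau_J$, and let $(X,X')$ be a $(Z_J,s_J,\tau_J)$-pair. Unconditionally, it is a $\tau$-pair. By (5),
$$\mathbb E(U_J-2^Jh(X,X'))_+\lesssim2^J(1+s_J/R)\,w.$$
Moreover, $h(X,X')\le D_\tau+|g(X')\setminus L(X')|\le D_\tau+\ell(X')+\Delta$. Summing these estimates and using (6), we obtain
$$\mathbb E(U_0-2^JD_\tau)_+\lesssim w\big(2^J+(J+1)^2/r\big).$$

Lemma 2, applied with $L$ itself as the classifier, gives $\mathbb EU_0\ge d(1-2^{-1/2})>d/4$. Since $U_0\le d$, we also have
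$$U_0\le d\,\mathbf 1\{D_\tau\ge w\}+2^Jw+(U_0-2^JD_\tau)_+.$$
Taking expectations proves the lemma. ∎

We now prove Theorem 1. The definition of $\mu$ is equivalent to
$$r=\sqrt\mu\,\max\{\kappa,\mu/d\}.\tag{7}$$

**Lower bound in (a):** Suppose that $m=\mathbb E\ell(X)\le\varepsilon\min\{d,\mu\}$, where $\varepsilon<1/64$ is a universal constant chosen below. We claim that there are $\tau$ and an integer $V\ge\min\{d,\mu\}/4$ with
$$\Pr(D_\tau\ge V)\ge\tfrac18,\qquad R^2/\tau^2\ge c_1\mu\ln(8+4\Delta/V),\tag{8}$$
where $c_1>0$ depends only on $C_1$. Put $\beta=1/(16C_1)$ and $w=\Delta+\mu$.

*Case 1: $w\ge\beta d$.* Take $\tau^2=\min\{1,2(1+\kappa)/\Lambda\}$ and $V=\lceil d/4\rceil$. Lemma 2 gives $\mathbb ED_\tau\ge d/2$. As $D_\tau\le d$, it follows that $\Pr(D_\tau\ge V)\ge1/3$. One of $\Delta$ and $\mu$ is at least $\beta d/2$, so $\max\{\kappa,\mu/d\}\gtrsim1+\kappa$. By (7),
$$R^2/\tau^2\ge\frac{r^2}{2(1+\kappa)}\gtrsim\mu(1+\kappa).$$
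Since $\ln(8+4\Delta/V)\le\ln(16k/d)\le3(1+\kappa)$, we obtain (8).

*Case 2: $w<\beta d$.* Here $\kappa=\ln(1+\Delta/d)\ge\Delta/(2d)$, so (7) gives $r\ge\sqrt\mu\,w/(3d)$. Choose $J\ge0$ with $2^J\le\beta d/w<2^{J+1}$. For large $C_0$ we have $w\ge1$, and hence $J+1\le\log_2(2d)$. Take $\tau$ from Lemma 4 and $V=\lceil w\rceil$. Then
$$\Pr(D_\tau\ge V)\ge\frac14-\frac1{16}-\frac{3C_1\log_2^2(2d)}{\sqrt\mu}\ge\frac18$$
if $C_0$ is large. Moreover, $\tau\le4w/(\beta d\sqrt\Lambda)$, so $R^2/\tau^2\ge\beta^2\mu/144$. Since $8+4\Delta/V\le12$, we again obtain (8).

Now let $j=\lfloor16m\rfloor+1$. We have $j\le V$ because $16m<V$. Markov's inequality gives $\Pr(\ell(X)\ge j)\le1/16$. By (8) and Lemma 1,
$$\tfrac1{16}\le2\,(8+4\Delta/V)^{\,j-c_1\mu/8}.$$
Choose $\varepsilon\le c_1/256$. The exponent is then at most $1-c_1\mu/16$, which is at most $-2$ for large $C_0$. The right side is then at most $1/32$, a contradiction.

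**Upper bound in (a):** Consider the coordinate task, and write $x_{(1)}\ge\dots\ge x_{(c)}$ for the sorted coordinates. Given $\delta$, match the labels that leave $g(x)$ with those that enter. A matched pair $(i,i')$ satisfies $\delta_i^2+\delta_{i'}^2\ge(x_i-x_{(k+1)})^2/2$. Hence, for every $\eta>0$,
$$\ell(x)\le\#\{i\in L(x):x_i<x_{(k+1)}+\eta\}+2R^2/\eta^2.\tag{9}$$

At $x=X$, the count in (9) is at most $N_\eta=\#\{i\in L(X):X_i\le X_{(d+1)}+\eta\}$. Given $b=X_{(d+1)}$, the $d$ larger coordinates are independent normals conditioned to exceed $b$. Their density is at most $1+b_+$, by (G3) if $b\ge0$ and because $2\varphi(0)<1$ otherwise. Next, $d\exp(b_+^2/4)\le\sum_i\exp(X_i^2/4)$, and this sum has mean $\sqrt2\,c$. Jensen's inequality and $\Lambda\ge\ln2$ give $\mathbb Eb_+^2\le6\Lambda$. Therefore
$$\mathbb EN_\eta\le d\eta(1+\sqrt{6\Lambda})\le4d\eta\sqrt\Lambda.\tag{10}$$
Taking $\eta=(r^2/d)^{1/3}/\sqrt\Lambda$ yields
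$$\mathbb E\ell(X)\le6(dr)^{2/3}.\tag{11}$$
The matching also shows that $\ell(X)\le N_{\sqrt2R}$, which gives the bound $6dr$ quoted in Section 3.2.

Suppose now that $k>d$. Rényi's representation of uniform order statistics states that
$$\Gamma=\ln\Phi(-X_{(k+1)})-\ln\Phi(-X_{(d)})$$
has the law of $\sum_{i=d}^kE_i/i$, with independent standard exponentials $E_i$. We have $1+d/i\ge2^{d/i}$ for $i\ge d$, and $\sum_{i=d}^k1/i\ge\kappa$. So
$$\Pr(\Gamma\le\kappa/4)\le\exp(d\kappa/4)\prod_{i=d}^k(1+d/i)^{-1}\le\exp(-0.4\,d\kappa).$$
A union bound gives
$$\Pr(X_{(d)}>3\sqrt\Lambda)\le\binom cd\exp(-4.5\Lambda d)\le\exp((1-3.5\Lambda)d).$$
Outside these two events, (G3) gives $\kappa/4<\Gamma\le5\sqrt\Lambda\,(X_{(d)}-X_{(k+1)})$. The count in (9) then vanishes for $\eta=\kappa/(20\sqrt\Lambda)$. Thus
$$\mathbb E\ell(X)\le800\,r^2/\kappa^2+d\exp(-0.4\,d\kappa)+d\exp((1-3.5\Lambda)d).\tag{12}$$
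If $\mu=r^2/\kappa^2$, then (7) gives $d\kappa\ge\mu\ge C_0\ln^4(2d)$, and the last two terms are each at most 1. Together with (11) and $\ell\le d$, this proves (a).

**Proof of (b):** Sum Lemma 1 over $j=V=1,\dots,d$. Since $(1+\Delta/j)^j\le(k/d)^d$ for these $j$, we get
$$\Pr(\ell(X)<D_\tau)\le3(8k/d)^d\exp(-R^2/8\tau^2).$$
The robust recall is at most this probability plus $\mathbb E|L(X)\cap g(X')|/d$.

Let $y=R/R_c$. We may assume $y\ge4\ln8$, since otherwise the claimed bound exceeds 1. Take $\tau^2=\min\{1,y(1+\kappa)/(2\Lambda)\}$. Then $R^2/8\tau^2\ge yd(1+\kappa)/4$, so the probability is at most
$$3\exp(d(\ln8-y/4))\le24\exp(-y/4).$$
By Lemma 2, the other term is at most $\max\{k/c,\exp(-y/4)\}$. This proves the first claim.

For the second claim, fix $\kappa_0\ge1$. If $\kappa\le\kappa_0$, then (11) bounds the lost fraction by $6(y(1+\kappa_0))^{2/3}$. Otherwise, (12) and $\Lambda\ge\kappa$ bound it by $3200y^2+\exp(-0.4\kappa_0)+\exp(1-3.5\kappa_0)$. Let $y\to0$ and then $\kappa_0\to\infty$. ∎

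## B Proof of Theorem 2

**Lemma 5.** *There is a universal $C_2\ge2$ such that, whenever $0<w\le k/k'$, $0\le p<p'\le1$ and $wp'\le1/2$,*
$$\Phi^{-1}(wp')-\Phi^{-1}(wp)\le C_2K\big(\Phi^{-1}(p')-\Phi^{-1}(p)\big).$$

*Proof.* Comparing derivatives, it suffices to show that $wI(q)\le C_2K\,I(wq)$ when $0<q<1$ and $wq\le1/2$. For $w\le1$, concavity gives $wI(q)\le I(wq)$. For $w>1$, use (G3) and $\ln(1/q)\le(1+\log_2w)\ln(1/(wq))$. ∎

**Upper bound:** For $k<20$, both bounds follow from Theorem 1(b) and the validity of (1). Assume $k\ge20$.

Consider an input $x$ whose certified size is $e=e(x)\ge0.7k$, so that $s\le e/2$. Choose $t$ strictly between the two sides of (1). We have $p_{A_u}\le up_{a_e}$ and $p_{B_v}\ge vp_{b_s}$, so $p_{b_s}<t<p_{a_e}$. Also $p_{a_e}\le k'/e$, because the label probabilities sum to $k'$. We claim that, with $\rho=R/(C_2K)$,
$$\Phi^{-1}(p_{a_e})-\Phi^{-1}(t)>\rho/\sigma,\qquad\Phi^{-1}(t)-\Phi^{-1}(p_{b_s})>\rho/\sigma.\tag{13}$$

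Some term on the left of (1) exceeds $t$. If it is the first term, then the first inequality holds even with $\rho=R$. If it is the term indexed by $u$, put $w=u/k'$. Then
$$\Phi^{-1}(wp_{a_e})-\Phi^{-1}(wt)>R/\sigma,\qquad wp_{a_e}\le u/e\le1/2,$$
and Lemma 5 applies. The second inequality follows in the same way, with $w=v/k'$ and $wt\le v/e\le1/2$. If only the first terms are used, we may take $\rho=R$.

Each $\sigma\Phi^{-1}(p_i)$ is 1-Lipschitz unless $p_i$ is identically 0 or 1 [2]. By (13), throughout the ball of radius $\rho$ around $x$, the labels $a_1,\dots,a_e$ have probability above $t$, and $b_s,b_{s+1},\dots$ have probability below $t$. So $a_1,\dots,a_e$ stay among the $2k-e\le\lfloor1.3k\rfloor$ most probable labels.

Let $P_i$ be the set of $x$ with $e(x)\ge0.7k$ and $i\in\{a_1,\dots,a_{e(x)}\}$. Let $Q_i$ be the set where $i$ is among the $\lfloor1.3k\rfloor$ most probable labels, with ties broken by index. We have shown that $P_i^\rho\subseteq Q_i$. Moreover, $\gamma(P_i)\le\alpha:=k/c$ and $\sum_i\gamma(Q_i)\le1.3k$.

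Since $\mathbb Ee(X)\ge0.9k$, we have $\Pr(e(X)<0.7k)\le1/3$. Hence $\sum_i\gamma(P_i)\ge0.9k-0.7k/3=2k/3$. Summing (2) over $i$ gives $\Phi(\Phi^{-1}(\alpha)+\rho)\le1.95\alpha$. As $1.95\alpha\le0.975$, (G3) yields
$$\rho\le\int_\alpha^{1.95\alpha}\frac{dp}{I(p)}\lesssim\frac1{\sqrt\Lambda}.$$
This proves both upper bounds.

**Attaining the bound:** Let $c=2k$ and take the coordinate task. Let $f$ return the indices of the $k'$ largest coordinates. Exchanging coordinates $i$ and $j$ in the Gaussian integral shows that $x_i>x_j$ implies $p_i(x)>p_j(x)$. So the smoothed classifier returns the $k$ largest coordinates.

Let $\lambda=\mathbb E[\xi_i\mathbf 1\{i\in f(\xi)\}]$. Then $c\lambda$ is the expected sum of the $k'$ largest of $c$ standard normals. Taking one maximum from each of $k'$ disjoint groups of size $\lfloor c/k'\rfloor\ge2$ shows that $c\lambda\gtrsim k'K$.

The function $z\mapsto\Pr(i\in f(z+\xi))$ is smooth, and its $i$th partial derivative at 0 is $\lambda$. Its other partial derivatives at 0 equal $-\lambda/(c-1)$, by symmetry and invariance under a common shift of all coordinates. So, for fixed $x$ with coordinate mean $\bar x$,
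$$p_i(x)=\frac{k'}c+\frac{c\lambda}{(c-1)\sigma}(x_i-\bar x)+o(1/\sigma)\qquad(\sigma\to\infty).$$

Take $s=\lfloor k/20\rfloor+1$, so that $e\ge0.95k$. Let $S(x)=\sum_{i=1}^s(x_{(k+1-i)}-x_{(k+i)})$. Since $I<1/2$, whenever $S(x)>0$ we have
$$\lim_{\sigma\to\infty}\sigma\Big[\Phi^{-1}\Big(\frac{p_{A_s}}{k'}\Big)-\Phi^{-1}\Big(\frac{p_{B_s}}{k'}\Big)\Big]=\frac{c\lambda S(x)}{(c-1)k'I(s/c)}>\frac{2\lambda S(x)}{k'}.$$
Thus, if $R\le\lambda S(x)/k'$, the terms $u=v=s$ establish (1) for all large $\sigma$.

Put $\eta=1/4000$. By (10) and Markov's inequality, $N_\eta<s/2$ with probability at least $0.96$. On this event, $S(X)\ge s\eta/2\ge k\eta/40$. Choose $R=\lambda k\eta/(40k')\gtrsim K$. By Fatou's lemma, the average certified size has limit inferior at least $0.96\cdot0.95k>0.9k$ as $\sigma\to\infty$. ∎

## C Proof of Theorem 3

**Building the scores:** Let $\lambda=\sqrt{k/2}/R$, and let $(u_x)_{x\in\mathcal X}$ be an orthonormal basis of $\ell_2(\mathcal X)$. Define
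$$\iota(x)=\big(\lambda x,\sqrt{2\ell(x)}\,u_x\big)\in\mathbb R^n\oplus\ell_2(\mathcal X).$$
For $x\ne y$,
$$\|\mathbf 1_{L(x)}-\mathbf 1_{L(y)}\|_2^2=2h(x,y)\le2\ell(x)+2\ell(y)+\lambda^2\|x-y\|_2^2=\|\iota(x)-\iota(y)\|^2.$$
The inequality follows from (4) if $\|x-y\|_2\le2R$, and from $h\le k$ otherwise.

Kirszbraun's theorem [14] states that a 1-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a 1-Lipschitz extension to the whole space. Let $\Psi$ extend $\iota(x)\mapsto\mathbf 1_{L(x)}$, and put $\psi(z)=\Psi(\lambda z,0)$. Then $\psi$ is $\lambda$-Lipschitz, and
$$\|\psi(x)-\mathbf 1_{L(x)}\|_2^2\le2\ell(x)\qquad(x\in\mathcal X).\tag{14}$$

Within radius $R/\sqrt{18k}$, each score moves by at most $1/6$. Suppose that $e=k-9\ell(x)\ge1$ is not certified. Then there are $9\ell(x)+1$ disjoint pairs of a true label $i$ and a false label $j$ with $\psi_i(x)-\psi_j(x)\le1/3$. Each pair contributes $(1-\psi_i(x))^2+\psi_j(x)^2\ge2/9$ to the left side of (14). The total exceeds $2\ell(x)$, a contradiction.

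**Optimality:** Let $n=c=2k$, $\mathcal X=\{\mathbf 1_S:|S|=k\}$ and $L(\mathbf 1_S)=S$. Let $g$ return the $k$ largest coordinates, and set $R^2=\theta k/2$. By (9) with $\eta=1$, we have $\ell\le\theta k$ on $\mathcal X$. The radius in the statement equals $1/\sqrt2$.

Fix any scores $\psi$. Call a triple $(S,i,j)$ with $i\in S$ and $j\notin S$ *good* if $\psi_i>\psi_j$ throughout the ball of this radius around $\mathbf 1_S$. Let $S'$ be $S$ with $i$ replaced by $j$. The balls around $\mathbf 1_S$ and $\mathbf 1_{S'}$ share a point, so $(S,i,j)$ and $(S',j,i)$ cannot both be good. Hence at most half of all triples are good.

Certifying $e$ label-wise at $\mathbf 1_S$ separates $e$ true labels from $e$ false labels. It therefore makes at least $e^2$ of the $k^2$ triples at $S$ good. So the average of $e^2$ is at most $k^2/2$, and the average of $e$ is at most $k/\sqrt2$. ∎
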